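# One default per record: the exact limit of data debiasing under censored feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that sees outcomes only for the applicants it accepts accumulates a biased dataset. Yang, Liu and Naghizadeh proposed bounded exploration and intermediate actions to remove this bias from a parameter estimate in the long run. We determine how far that guarantee can be strengthened in their Gaussian model, by asking the firm to stop in finite time and release a dataset distributed *exactly* as an uncensored i.i.d. sample. We prove that, however it explores, the firm must observe at least $m$ defaults before it releases $m$ unqualified records, with probability one. We then construct an algorithm that, under an explicit regularity condition, stops at precisely the $m$-th default, up to an exponentially small expected delay. It needs no exploration. We also show that the truncated feature values used by active debiasing cannot yield even one exact unqualified record, and that the one-for-one law fails when the variance is also unknown.

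## 1 Introduction

Lenders, employers and schools learn whether an applicant was qualified only after accepting them. This *censored feedback* makes their training data unrepresentative, and models or fairness audits built on the data inherit the distortion.

Yang, Liu and Naghizadeh (2022, 2025) address this with *bounded exploration*. Their `active debiasing` algorithm occasionally admits applicants below the decision threshold, but never below a lower bound $LB$. The 2025 paper adds cheaper, noisy *intermediate actions*. Their stated aim is training data that match the population, and their guarantee is that one estimated parameter per distribution converges to its true value.

We study the strongest form of that aim. An algorithm is *exact* if it stops and releases $n$ labeled records with the same joint law as $n$ independent draws from the population. The records may be synthetic. Every finite-sample guarantee proved for i.i.d. data then applies to them unchanged.

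Pure exploration, which has no lower bound, is exact after down-sampling. Under bounded exploration it is not clear that exactness is possible at all, since the output must have the right law in a region where no label is ever seen.

Our main findings are as follows.

1. *A lower bound on every sample path.* An exact algorithm cannot release more unqualified records than the number of defaults it has observed (Theorem 1). This holds for every adaptive choice of depth, frequency and intermediate actions, even when the features of all rejected applicants are visible.

2. *A matching construction.* For any fixed policy and parameters satisfying a regularity condition, there is an exact algorithm whose expected delay beyond this bound is exponentially small in $n$ (Theorem 3).

3. *What the result depends on.* The waiting times between defaults are essential: from truncated feature values alone, exactness is impossible (Theorem 2). A second unknown parameter raises the price to more than nine defaults per unqualified record in the example below (Proposition 1).

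Section 2 reviews related work, Section 3 gives the model, and Section 4 describes the algorithm. Sections 5 and 6 state the results, and Section 7 discusses limitations. Full proofs are in the Appendix.

### 1.1 Illustrative example: a lender's audit dataset

Take the Gaussian example of Yang et al. (2025). Unqualified and qualified applicants have scores $N(7,1)$ and $N(10,1)$. Suppose the two types are equally common, and the lender approves scores above $8.5$ without knowing either mean. An auditor asks for a representative dataset.

The lender sees only the top $6.68\%$ of the unqualified applicants. It could approve a random $5\%$ of all applicants regardless of score and hand over those files. This takes $20$ arrivals per record, and requires loans to applicants with arbitrarily low scores.

By Theorem 3, the lender can instead leave its policy unchanged and release a large exact dataset after about $15$ arrivals per record. By Theorem 1, no processing of its files can release the unqualified records sooner.

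## 2 Related work

The closest work is Yang et al. (2022, 2025), whose model we use. Yang, Payani and Naghizadeh (2024) bound the error of the empirical distribution function under censoring and bounded exploration. Bechavod et al. (2019) and Kilbertus et al. (2020) use exploration to learn fair decision rules. Truncated Gaussians can be estimated efficiently without exploration (Daskalakis et al. 2018, Liu et al. 2026). These works control estimation or decision error. In contrast, we require the output to have the correct law.

Sampling correctors (Canonne et al. 2018) and sample amplification (Axelrod et al. 2022) also turn one dataset into another, and we use the latter's reduction to sufficient statistics. Both allow an error in total variation.

Exact conversion between statistical experiments has been studied for finitely many states. Mu et al. (2021) and Farooq et al. (2024) treat fixed sample sizes. Li and Liu (2026) allow stopping, and obtain sharp Kullback–Leibler conversion rates with a square-root remainder. Our problem has an unbounded continuum of states. For this problem, our lower bound holds almost surely and our remainder is exponentially small, so we identify the optimal stopping time itself.

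Several of our tools are borrowed. Sampling from a lower approximation and then repairing the remainder comes from the Bernoulli factory literature (Keane and O'Brien 1994, Nacu and Peres 2005). We use Huber's (2016) linear factory as a black box. Lemma 2 uses the saddlepoint method (Daniels 1954), and inequality (5) is a comparison of the kind used by Diaconis and Freedman (1987).

## 3 Model and Preliminaries

Agents arrive one at a time, independently. Each has a label $y\in\{0,1\}$, drawn with known probabilities $\alpha_0,\alpha_1>0$, and a feature $x\sim f^y$. We consider one group, since several groups can be treated separately. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Assumption 1.** $f^y=N(\omega_y,1)$, where $\omega=(\omega_0,\omega_1)$ is an unknown point of $\Theta=\{\omega_0<\theta<\omega_1\}$ and $\theta$ is known.

**Feedback.** The firm sees each feature and chooses one of three actions. Rejection reveals nothing more. Admission reveals the label. An intermediate action is passed by every qualified agent, and by an unqualified agent with known probability $\gamma\in(0,1)$.

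An agent is *certified* if the outcome determines their label, that is, if they are admitted or fail the intermediate action. A *default* is a certified agent with label $0$.

**Definition 1.** An algorithm chooses actions adaptively, may randomize, and releases $n$ labeled records after an almost surely finite number $N$ of arrivals. It is *exact* if, for every $\omega\in\Theta$, its output has the law of $n$ independent agents. It is *dominated* if, for some $\Lambda<\infty$ and every $\omega\in\Theta$, its output law is at most $\Lambda$ times that law.

Let $m_y$ be the number of released records with label $y$. Let $d_y$ be the number of agents with label $y$ certified by time $N$.

**Fixed policies.** A fixed policy admits every agent with $x\ge\theta$, explores agents in $[LB,\theta)$ with probability $\epsilon$, and rejects the rest. An agent with label $y$ is then certified with probability $\rho_y(\omega_y)$, where
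$$\rho_y(u)=(1-e_y)\Phi(u-\theta)+e_y\Phi(u-LB).$$
Here $e_0=e_1=\epsilon$ under *uniform* exploration, which admits the explored agents. Under intermediate exploration, $e_0=\epsilon(1-\gamma)$ and $e_1=0$. The case $\epsilon=0$ is `exploitation-only`.

**Definition 2.** A parameter $\omega\in\Theta$ is *regular* for a fixed policy if

- (i) $\rho_0''(\omega_0)>0$, and $\rho_0$ lies strictly above its tangent at $\omega_0$ on $(-\infty,\theta]\setminus\{\omega_0\}$;
- (ii) $\rho_1(\omega_1)>2\rho_0(\omega_0)$.

The regular parameters form an open set. For `exploitation-only`, (i) always holds because $\Phi$ is strictly convex on the negative axis. Condition (ii) then says that the true positive rate is more than twice the false positive rate.

Such a parameter remains regular for all small $\epsilon$, whatever the value of $LB$. Indeed, at distance $\Delta$ from $\omega_0$, the function $\Phi(u-\theta)$ exceeds its tangent by at least $c\min\{\Delta^2,\Delta\}$ for some $c>0$. The function $\Phi(u-LB)$ falls below its tangent by at most $\min\{\Delta^2,\Delta\}$.

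## 4 The `Exact Debiasing` Algorithm

The algorithm leaves the firm's fixed policy unchanged. Call a variable with law $N(\omega_y,1/p)$ a *Gaussian of precision $p$*, and let $\varphi_p$ be the density of $N(0,1/p)$.

One Gaussian $V_y$ of precision $m_y$ yields $m_y$ exact features $V_y+\xi_i-\bar\xi$, where the $\xi_i$ are independent standard normals with average $\bar\xi$. It therefore suffices to produce $V=(V_0,V_1)$ with density
$$q_\omega(v)=\varphi_{m_0}(v_0-\omega_0)\,\varphi_{m_1}(v_1-\omega_1).$$

We combine two subroutines. A *slow sampler* (Lemma 1) is exact but wasteful. A *proposal* (Lemma 3) wastes no defaults but has an exponentially small error.

The algorithm also attaches independent $\mathrm{Exp}(1)$ gaps to the arrivals. On this clock, the certified agents of the two labels form independent marked Poisson processes with rates $\alpha_y\rho_y(\omega_y)$.

**Algorithm 1 (`Exact debiasing`).** The constants $\delta_0,\delta$, the compact set $K'$, the cap $L=O(n)$ and the exponentially small number $w$ are chosen in Appendix D.

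**Stage ∅: Draw the labels.** Draw the $n$ output labels, and set $k_0=m_0$ and $k_1=2m_1$. If $|m_0/n-\alpha_0|>\delta_0$, generate all features with the slow sampler and stop.

**Stage I: Wait and propose.** Wait until $k_y$ agents of each label $y$ are certified. If this has not happened after $L$ arrivals, go to Stage III. Otherwise compute the proposal $V$. Let $T_y$ be the clock time of the $k_y$-th certification of label $y$, and let $\bar x_y$ be the mean of those $k_y$ features.

**Stage II: Validate.** Test whether $V\in K'$ and, for both labels,
$$\Big|\frac{T_y}{k_y}-\frac1{\alpha_y\rho_y(V_y)}\Big|\le\delta,\qquad \Big|\bar x_y-V_y-\frac{\rho_y'(V_y)}{\rho_y(V_y)}\Big|\le\delta.\tag{1}$$
If so, release $V$ with probability $1-2w$. If nothing is released, go to Stage III.

**Stage III: Repair.** Let $s_\omega$ be the sub-probability density of proposals that pass the test. Using fresh arrivals, draw $V$ from the density proportional to $q_\omega-(1-2w)s_\omega$, and release it.

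Appendix D shows that this difference is nonnegative and can be sampled without knowing $\omega$.

## 5 Theoretical Analysis

### 5.1 Lower bounds

**Theorem 1.** *For every dominated algorithm, and in particular every exact one, and for every $\omega\in\Theta$,*
$$d_0\ge m_0\quad\text{and}\quad d_1\ge m_1\qquad\text{almost surely.}$$

***Proof Sketch.*** Move $\omega_0$ a distance $s$ to the left. Each default multiplies the likelihood of the history by about $e^{-s^2/2}$. Every other agent can be explained as qualified, at bounded cost. Each released unqualified record must also become less likely by about $e^{-s^2/2}$. Comparing exponents as $s\to\infty$ gives $d_0\ge m_0$. See Appendix A. ∎

Features without labels identify $\omega$ in this model. Theorem 1 says that no quantity of them can replace a single default.

After down-sampling, `active debiasing` updates each estimate from feature values drawn from $f^y$ truncated to $[LB_t,\infty)$. These values alone are not enough.

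**Theorem 2.** *Suppose an algorithm's only inputs are draws from $f^y$ conditioned on $x\ge LB_t$, where it chooses $y$ and a finite $LB_t$ adaptively. If it is dominated, then $m_0=0$ almost surely. In particular, it is not exact for any $n\ge1$.*

Yang et al. also extend their algorithm to an unknown variance. This changes the price of exactness.

**Proposition 1.** *Suppose an algorithm is exact for every value of the variance of $f^0$ as well. Then, almost surely,*
$$\sum_{\text{defaults}}(x-\theta)^2\ \ge\sum_{\text{released records with }y=0}(x-\theta)^2 .$$

In Section 1.1, the terms on the left have mean about $0.342$, and those on the right have mean $3.25$. By the law of large numbers, $d_0>9m_0$ with probability tending to one.

### 5.2 Attaining the lower bound

Under a fixed policy, let $N^*$ be the arrival index of the $m_0$-th default. Theorem 1 gives $N\ge N^*$.

**Theorem 3.** *Fix a policy and a compact set $K$ of regular parameters. There are $c>0$ and choices of the constants in Algorithm 1 such that, for all sufficiently large $n$:*

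*(a) the algorithm is exact on all of $\Theta$, and $\mathbb E_\omega N<\infty$ for every $\omega\in\Theta$;*

*(b) for every $\omega\in K$,*
$$\mathbb P_\omega(N\ne N^*)\le\mathbb E_\omega[N-N^*]\le e^{-cn}.$$

***Proof Sketch.*** A default and its waiting time carry Fisher information $1+\rho_0''/\rho_0>1$. This surplus lets us build a proposal that is exponentially close to $q_\omega$.

The main difficulty is to keep the released density below $q_\nu$ for *every* alternative $\nu$. With exactly $m_0$ defaults, the quadratic terms in the two exponents cancel as $\nu_0\to-\infty$. The comparison is decided by the linear term, which has the right sign because defaults are biased upward.

We then express the missing mass through exact Gaussians from the slow sampler. Sampling it has polynomial cost and is needed with exponentially small probability. See Appendices B–D. ∎

The delay cannot be smaller than exponential. With probability $\alpha_1^n$, an exact algorithm releases only qualified records, and then $N^*=0<N$.

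### 5.3 Exact debiasing and fairness

Use the slow sampler to generate $m$ qualified records in each group, and take the $j$-th smallest as that group's new threshold. By exchangeability, a new qualified agent from either group is accepted with probability exactly $1-j/(m+1)$. Thus equality of opportunity, averaged over the training data, can hold exactly in finite samples without any exploration.

## 6 The Value of Exploration and Intermediate Actions

**Corollary 1.** *Every exact algorithm following a fixed policy satisfies*
$$\mathbb E_\omega N\ \ge\ \frac{n}{\Phi(\omega_0-\theta)+e_0\,[\Phi(\omega_0-LB)-\Phi(\omega_0-\theta)]}.$$
*For $\omega\in K$ and large $n$, Algorithm 1 attains this bound within an additive $e^{-cn}$.*

*Proof.* By Wald's identity and Theorem 1, $\alpha_0\rho_0\,\mathbb EN=\mathbb Ed_0\ge\mathbb Em_0=\alpha_0n$. In Algorithm 1, $m_0$ is independent of the arrivals, so $\mathbb EN^*=n/\rho_0$. ∎

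Yang et al. compare the speeds of the two kinds of exploration for their update rule in a two-stage model. Corollary 1 gives the exchange rate for optimal exact algorithms. At parameters regular for both policies, intermediate exploration with frequency $\epsilon$ is as fast as uniform exploration with frequency $\epsilon(1-\gamma)$. Depth, frequency and noise matter only through the defaults they produce. An intermediate action can make each default cheaper, but it cannot reduce the number required.

## 7 Conclusion, Limitations, and Future Work

In the Gaussian model, long-run debiasing of a parameter can be strengthened to finite-time exact debiasing of the dataset. At regular parameters, the price is one default per unqualified record.

**Exactness versus approximation.** Theorem 1 uses a multiplicative guarantee over an unbounded parameter set, and does not extend to additive error. Near the parameters of Section 1.1, the proof of Lemma 3 gives about $3.9$ unqualified records per default with exponentially small total variation error.

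**Scope of the construction.** Theorem 3 assumes Gaussian features, known base rates and a fixed policy. The algorithm is tuned to $K$, although it is exact everywhere. Regularity can fail under frequent exploration, and we do not determine the optimal time in that case. We also do not know whether Proposition 1 is tight.

**Computation.** We count arrivals and assume exact real arithmetic. We have not evaluated the constants or implemented the algorithm.

# Appendix

Throughout, we translate so that $\theta=0$. The positive constants $c,C$ may change from line to line and never depend on the sample size. Expected costs of repeated independent trials are computed by Wald's identity.

## A Proofs of Theorems 1 and 2 and Proposition 1

Let $E_R$ be the event that $N\le R$ and that all observed and released features lie in $[-R,R]$. These events increase to an event of probability one. The likelihood ratio of a stopped history is a product over agents, because the probabilities of the algorithm's own choices cancel.

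**Theorem 1.** Let $\nu=(\omega_0-s,\omega_1)$ with $s\ge1$. A default contributes $\exp(-s(x-\omega_0)-s^2/2)$ to $d\mathbb P_\nu/d\mathbb P_\omega$. Any other outcome has density at least $\alpha_1\varphi(x-\omega_1)$ under $\nu$, and at most $1$ under $\omega$.

Fix $j\ge1$ and let $E=E_R\cap\{d_0<m_0=j\}$. With $C$ independent of $s$,
$$\mathbb P_\omega(E)\,e^{-(j-1)s^2/2-Cs}\ \le\ \mathbb P_\nu(E)\ \le\ \Lambda e^{-js^2/2+Cs}.$$
The upper bound holds because $E$ requires $j$ unqualified records in $[-R,R]$. Letting $s\to\infty$ gives $\mathbb P_\omega(E)=0$. A union over $j$ and integer $R$ proves $d_0\ge m_0$.

For label $1$, take $\nu=(\omega_0,\omega_1+s)$. Every outcome other than a certified label $1$ has density at least $\min\{\gamma,1-\gamma\}\alpha_0\varphi(x-\omega_0)$, and the same argument applies. ∎

**Theorem 2.** Add the requirement $|LB_t|\le R$ for all $t\le N$ to $E_R$, and take $\nu=(\omega_0-s,\omega_1)$. A draw with label $0$ has density $\varphi(x-\nu_0)/\Phi(\nu_0-LB_t)$. For large $s$ this is at least $e^{-Cs}$, since $\Phi(-u)\le e^{-u^2/2}$ for $u\ge0$. Draws with label $1$ are unaffected. Hence, for $E=E_R\cap\{m_0\ge1\}$,
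$$\mathbb P_\omega(E)\,e^{-Cs}\le\mathbb P_\nu(E)\le\Lambda n\,e^{-s^2/2+Cs},$$
so $\mathbb P_\omega(E)=0$. ∎

**Proposition 1.** Fix rationals $u<0$ and $0<a<b$. Let $E$ be the part of $E_R$ on which $\sum(x-u)^2$ is at most $a$ over the defaults and at least $b$ over the released unqualified records. Let $\nu$ replace $f^0$ by $N(u,\sigma^2)$ with $\sigma\le1$. As above,
$$c\,\mathbb P_\omega(E)\,e^{-a/(2\sigma^2)}\le\mathbb P_\nu(E)\le\mathbb P(\chi_n^2\ge b/\sigma^2)=e^{-(b+o(1))/(2\sigma^2)}$$
as $\sigma\to0$. So $\mathbb P_\omega(E)=0$. Take a countable union and let $u\uparrow0$. ∎

## B The Slow Sampler

A *$p$-coin* is a Bernoulli$(p)$ variable. We use the following case of Huber (2016, Theorem 1). For $H\le1$ it is immediate.

**Linear factory.** *For known $H>0$ and unknown $p$ with $Hp\le1/2$, an $Hp$-coin can be generated from at most $19H+1$ independent $p$-coins in expectation.*

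**Lemma 1.** *Under any fixed policy and for either label $y$, there is an algorithm whose output is exactly $N(\omega_y,1)$ for every real $\omega_y$. Its expected number of arrivals is locally bounded in $\omega_y$.*

*Proof.* Write $u=\omega_y$. When an agent with label $y$ and $x\in[0,2)$ is admitted, keep $x$ with probability $e^{(x^2-4)/2}$. An arrival is kept with a probability $a(u)$ that is continuous and satisfies
$$0<a(u)\le e^{-u^2/2+2|u|}.$$
A kept feature has density proportional to $e^{ux}$ on $[0,2)$. Its integer part is a $p$-coin with $p=e^u/(1+e^u)$. Its fractional part has density proportional to $e^{ux}$ on $[0,1)$.

**Reduction to the integers.** Put $w_t=\max_{0\le x\le1}e^{-(t+x)^2/2}$ for $t\in\mathbb Z$. Suppose we can draw $t$ with probability proportional to $w_te^{ut}$. Draw a fresh fractional part $x$, accept $t+x$ with probability $e^{-(t+x)^2/2}/w_t$, and repeat both draws until acceptance. The result has density proportional to $e^{uz-z^2/2}$, as required. The acceptance probability is positive and continuous in $u$.

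**A series for the weights.** Let $r_t=p$ for $t\ge0$ and $r_t=1-p$ for $t<0$. The negative binomial series gives
$$e^{ut}=\sum_{k\ge0}b_{t,k}\,r_t^k .$$
Here $b_{0,0}=1$, $b_{t,k}=\binom{k-1}{|t|-1}$ for $k\ge|t|\ge1$, and all other coefficients vanish. With $\bar r=\max\{p,1-p\}$, define the known constants
$$A_k=\sum_tw_tb_{t,k},\qquad \sigma_k=\sup_u\,a(u)^2\,\bar r^{\lfloor k/2\rfloor}\in(0,1].$$

Let $\ell=\log k$ be large. Since $b_{t,k}\le k^{|t|}$, we have $A_k\le Ce^{\ell^2/2+\ell}$. If $|u|\ge3\ell/4$, then $a(u)^2\le e^{-9\ell^2/16+3\ell}$. Otherwise $1-\bar r\ge k^{-3/4}/2$, so $\bar r^{\lfloor k/2\rfloor}\le e^{-k^{1/4}/6}$. Therefore $Z=\sum_kA_k\sigma_k$ is finite.

**Drawing $t$.** Repeat the following trial until it succeeds.

1. Pick $(t,k)$ with probability $w_tb_{t,k}\sigma_k/Z$.
2. Flip up to $\lceil k/2\rceil$ $r_t$-coins, and fail at the first tail.
3. Use the linear factory to flip a coin of probability $a(u)^2r_t^{\lfloor k/2\rfloor}/(2\sigma_k)$. Output $t$ on heads.

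A trial outputs $t$ with probability $a(u)^2w_te^{ut}/(2Z)$, which is proportional to the target.

An $r_t$-coin costs $1/a(u)$ arrivals on average. So step 2 costs at most $1/(a(u)(1-\bar r))$. Step 3 is reached with probability at most $\bar r^{k/2}$, and its unconditional expected cost is at most
$$\frac CZ\sum_kA_k\,\bar r^{k/2}\Big(2+\frac k{a(u)}\Big).$$
Both costs, and the inverse of the success probability, are locally bounded in $u$. ∎

By averaging and adding noise, a Gaussian of precision $P$ costs $\lceil P\rceil$ calls to this sampler. Accepting such a Gaussian $Z'$ with probability $e^{-P(Z'-z)^2/2}$, for a known $z$, gives a coin of probability
$$2^{-1/2}e^{-P(z-\omega_y)^2/4}.\tag{2}$$

## C The Proposal

**Lemma 2.** *Consider a natural exponential family of densities on $\mathbb R$ with cumulant function $A$. Let $\eta_0$ be an interior parameter whose density is bounded. Let $g$ be real analytic near $\eta_0$, and let $\sigma^2>g'(\eta_0)^2/A''(\eta_0)$.*

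*There are $c>0$ and a neighborhood $U$ of $\eta_0$ such that, for large $k$, some randomized function of $k$ independent draws is within $e^{-ck}$ of $N(g(\eta),\sigma^2/k)$ in total variation for every $\eta\in U$.*

*Proof.* Normalize so that $\eta_0=A(0)=A'(0)=g(0)=0$. Let
$$\Psi(\zeta;s,z)=A(\zeta)-\zeta s-\frac{(z-g(\zeta))^2}{2\sigma^2},\qquad 4b=A''(0)-\frac{g'(0)^2}{\sigma^2}>0.$$
Primes on $\Psi$ denote derivatives in $\zeta$. Choose $R$ so small that $A$ and $g$ are holomorphic near $\{|\zeta|\le2R\}$, that $\operatorname{Re}\Psi''\ge2b$ there for $|z|\le R$, and that
$$\operatorname{Re}A(it)+\frac{(\operatorname{Im}g(it))^2}{2\sigma^2}\le-bt^2\qquad(|t|\le R).\tag{3}$$

Then $\operatorname{Re}\Psi(\pm iR;0,0)\le-bR^2$. By continuity, choose $r\le R$ and then $\delta\le R$ so that, for all $(s,z)\in Q=[-\delta,\delta]^2$:

- $\operatorname{Re}\Psi(\xi\pm iR;s,z)\le-bR^2/2$ for real $|\xi|\le r$;
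- $\Psi(\cdot\,;s,z)$ has a real critical point $\xi(s,z)\in[-r,r]$.

On $Q$ define
$$J(s,z)=\frac k{2\pi i}\sqrt{\frac k{2\pi\sigma^2}}\int_{-iR}^{iR}e^{k\Psi(\zeta;s,z)}\,d\zeta,$$
which is real by conjugate symmetry. We show that $J$ is nearly a joint density for the sample mean $s$ and the desired output $z$.

**(a) $J\ge-e^{-ck}$.** Move the contour to the vertical segment through $\xi=\xi(s,z)$. The horizontal connectors contribute $O(e^{-ck})$. On the segment,
$$\Psi(\xi+it)-\Psi(\xi)=-\Psi''(\xi)t^2/2+O(|t|^3),$$
and its real part is at most $-bt^2$. Rescale $t$ by $\sqrt k$ and apply dominated convergence. Uniformly on $Q$, the integral in $t$ equals $e^{k\Psi(\xi)}\sqrt{2\pi/(k\Psi''(\xi))}\,(1+o(1))$, which is positive.

**(b) $\int_{-\delta}^\delta J\,dz=p_k(s)+O(e^{-ck})$**, where $p_k$ is the density of the sample mean at $\eta=0$. Write
$$J=\frac k{2\pi}\int_{-R}^Re^{k(A(it)-its)}\,\varphi_{k/\sigma^2}(z-g(it))\,dt.$$
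Extending the $z$-integral to $\mathbb R$ costs $O(e^{-ck})$. Indeed, if $|\operatorname{Re}g(it)|\le\delta/2$, use (3) and the Gaussian tail. Otherwise $|t|$ is bounded below and (3) suffices.

The Gaussian factor integrates to one over $\mathbb R$. What remains is the Fourier inversion integral for $p_k$, restricted to $|t|\le R$. The omitted part is exponentially small, because the characteristic function is square integrable and its modulus is bounded away from one on $|t|\ge R$.

**(c) For $\eta$ and $z$ in small fixed neighborhoods of zero,**
$$\int_{-\delta}^\delta e^{k(\eta s-A(\eta))}J(s,z)\,ds=\varphi_{k/\sigma^2}(z-g(\eta))+O(e^{-ck}).$$
Integrating in $s$ first, the left side is $e^{-kA(\eta)}\sqrt{k/(2\pi\sigma^2)}$ times
$$\frac1{2\pi i}\int_{-iR}^{iR}\frac{e^{-k\eta\delta+k\Psi(\zeta;-\delta,z)}-e^{k\eta\delta+k\Psi(\zeta;\delta,z)}}{\zeta-\eta}\,d\zeta .$$
Put $\xi_\pm=\xi(\pm\delta,0)$. Since $\Psi'(0;\pm\delta,0)=\mp\delta$, we have $\xi_-<0<\xi_+$ and $\Psi(\xi_\pm;\pm\delta,0)<0$. Let $\Gamma_\pm$ be the contours of (a) through $\xi_\pm$, including their connectors. For small $z$, $\operatorname{Re}\Psi(\zeta;\pm\delta,z)\le-c$ on $\Gamma_\pm$.

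Move the whole integral to $\Gamma_+$, and then move its first term to $\Gamma_-$. The residue at $\eta$ gives the stated main term. Both remaining integrals are exponentially small when $\eta$ is small.

**The kernel.** Given a sample mean $s\in[-\delta,\delta]$, draw $z\in[-\delta,\delta]$ with density proportional to $\max\{J(s,z),0\}$. Where this is undefined, output zero.

By (a) and (b), at $\eta=0$ the joint law on $Q$ is within $O(e^{-ck})$ of $J$ in total variation. Passing to $\eta$ multiplies this law by $e^{k(\eta s-A(\eta))}\le e^{k|\eta|\delta}$, so the error stays exponentially small for small $\eta$. By (c), the output law then dominates the target on a neighborhood of zero, up to an error $O(e^{-ck})$. For small $\eta$, that neighborhood has target probability $1-O(e^{-ck})$. Both laws are probability measures, so the claim follows. ∎

**Lemma 3.** *Let $K''$ be a compact set of regular parameters. For large $m_y$, there is a randomized function $V_y$ of the first $k_y$ waiting times and features of certified label-$y$ agents such that:*

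- *its conditional density given these data is at most $m_y$;*
- *its density is uniformly within $e^{-cm_y}$ of $\varphi_{m_y}(\cdot-\omega_y)$, for all $\omega\in K''$.*

*Proof.* Drop the label from $\rho_y$ and write $u=\omega_y$. The waiting times and the features are independent, and each forms a natural exponential family with bounded densities.

The waiting times have natural parameter $-\alpha_y\rho(u)$, which has an analytic inverse because $\rho'>0$. Locally, Lemma 2 converts them into a Gaussian with mean $u$ and any precision per draw below $(\rho'/\rho)^2$.

The features have natural parameter $u$. Differentiating $\rho$ shows that their mean is $u+\rho'/\rho$ and their variance is $1+\rho''/\rho-(\rho'/\rho)^2$. Lemma 2 gives any precision per draw below this variance.

A weighted average of the two outputs therefore attains any precision per draw below $1+\rho''/\rho$. For label $0$, this quantity exceeds $1$ by regularity. For label $1$, it exceeds $1/2$, because $|\rho_1''|\le\varphi(1)<1/4$ and $\rho_1>1/2$. In both cases it exceeds $m_y/k_y$, with a uniform margin on $K''$.

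Cover the possible values of $u$ by finitely many neighborhoods from Lemma 2. Use the mean of a small fixed fraction of the features to select one. The expected feature is strictly increasing in $u$, so a Chernoff bound makes the selection valid except with probability $e^{-cm_y}$.

Apply the conversion to the remaining data, and add noise to reduce the precision to $m_y+1$. Finally, add independent Gaussian noise of variance $1/(m_y(m_y+1))$. Its density is at most $m_y$, which gives the first claim and turns the total variation bound into the second. ∎

## D Proof of Theorem 3

Choose compact sets of regular parameters with $K\subset\operatorname{int}K'$ and $K'\subset\operatorname{int}K''$. By Definition 2(ii) and Chernoff bounds, we can choose $\delta_0$ small and $L=\lceil Cn\rceil\ge2n$ with the following property. Whenever $|m_0/n-\alpha_0|\le\delta_0$, Stage I produces its proposal at arrival $N^*$ except with probability $e^{-cn}$, uniformly on $K''$.

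The other values of $m_0$ have probability at most $e^{-cn}$. They are handled exactly in Stage ∅, at expected cost $O(n)$. From now on, fix $m_0$ and $m_1$ in the typical range, so that both are of order $n$.

Stages I and II make sense for any means $\nu\in\mathbb R^2$. Let $\bar s_\nu$ be the sub-probability density of the proposal before the test, so that $s_\nu\le\bar s_\nu$. By Lemma 3,
$$\sup_v|\bar s_\nu(v)-q_\nu(v)|\le e^{-cn}\qquad(\nu\in K'').\tag{4}$$

**Step 1: Removing the unknown parameter.** Let $M=n^2$. For each label, take $M$ independent $N(\nu_y,1)$ variables with average $X_y$. Realize Stages I and II by giving the $i$-th arrival the $i$-th variable of its label.

Let $\bar h(x,v)$ and $h(x,v)$ be the versions of $\bar s_\nu(v)$ and $s_\nu(v)$ conditioned on $X=x$. By sufficiency, they do not depend on $\nu$. Also put
$$\psi(x,v)=\prod_y\varphi_{m_y'}(v_y-x_y),\qquad \frac1{m_y'}=\frac1{m_y}-\frac1M,$$
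so that $m_y\le m_y'\le m_y+2$. Then $s_\nu(v)=\mathbb E_\nu h(X,v)$ and $q_\nu(v)=\mathbb E_\nu\psi(X,v)$.

Given $X_y=x_y$, the first $L$ variables of label $y$ have density at most $\sqrt{M/(M-L)}$ relative to independent $N(x_y,1)$ variables. Hence every event $E$ of Stages I and II satisfies
$$\mathbb P(E\mid X=x)\le2\,\mathbb P_x(E),\qquad\text{and likewise}\qquad h(x,v)\le2s_x(v).\tag{5}$$

**Step 2: Domination.** We show that, for suitable $b,\delta>0$,
$$h(x,v)\le(1+e^{-cn})\,\psi(x,v)\qquad\text{for all $v$ and all $x$ with }x_0\le b.\tag{6}$$
We may assume $v\in K'$, since otherwise $h=0$. Write $\Delta=x-v$.

*Case 1: $\|\Delta\|\le r$, for a small constant $r$.* Let $F(\nu)=\bar s_\nu(v)-q_\nu(v)$. Conditioning on the averages of the first $L$ variables gives
$$F(\nu)=\int g(z)\prod_y\varphi_L(z_y-\nu_y)\,dz,\qquad |g|\le Cn^2.$$
So $F$ is entire, and $|F(\nu)|\le Cn^2e^{L\|\operatorname{Im}\nu\|^2/2}$.

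By (4), $\log|F|\le-cn$ on $K''$. Apply the two-constants theorem in each variable in turn, on half-discs of fixed radius whose diameters lie in $K''$. On the arcs $\log|F|\le Cn$, and the harmonic measure of an arc tends to zero near the center. We obtain $r_0>0$ such that $|F(x+it)|\le e^{-cn}$ whenever $\operatorname{dist}(x,K')\le r_0$ and $\|t\|\le r_0$.

For a standard normal vector $G$,
$$\bar h(x,v)-\psi(x,v)=\mathbb E\,F(x+iG/\sqrt M),$$
because both sides equal the convolution of $g$ with a Gaussian of variance $1/L-1/M$ in each coordinate. The event $\|G\|>r_0n$ contributes at most $e^{-cn^2}$. Thus $h\le\bar h\le\psi+e^{-c_1n}$, where $c_1>0$ does not depend on $r$ or $\delta$.

Choose $r\le r_0$ so that $\psi\ge e^{-c_1n/2}$ for $\|\Delta\|\le r$. This gives (6) in Case 1.

*Case 2: $x_0<-D$, for a large constant $D$.* Let $a=\frac12\min_{K'}\rho_0'/\rho_0>0$, and require $\delta\le a$. The test (1) forces $\bar x_0\ge v_0+a$ and $|\bar x_1-v_1|\le C$.

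There are at most $3^L$ choices for the positions of the agents in these two averages. For each choice, given $X=x$, the averages are independent Gaussians with means $x_y$ and variances $1/k_y-1/M$. The proposal has conditional density at most $n^2$. A union bound therefore gives, for **every** $x$,
$$h(x,v)\le n^23^L\,p_0\,e^{-m_1(|\Delta_1|-C)_+^2}\le e^{Cn}\,p_0\,\varphi_{m_1'}(\Delta_1),\tag{7}$$
where $p_0$ is the probability that a $N(x_0,1/m_0')$ variable exceeds $v_0+a$.

For $x_0<v_0$, we have $p_0\le e^{-m_0'(|\Delta_0|+a)^2/2}$. Hence $h\le\psi\,e^{Cn-am_0|\Delta_0|}$, which gives (6) once $D$ is large.

*Case 3: $\|\Delta\|>r$ and $-D\le x_0\le b$.* Let
$$B_y=\rho_y(x_y)-\rho_y(v_y)-\rho_y'(v_y)\Delta_y.$$
Definition 2(i), compactness, and the linear growth of $B_0$ as $x_0\to-\infty$ give $b>0$ such that $B_0\ge c\min\{\Delta_0^2,|\Delta_0|\}$ for all $x_0\le b$ and $v\in K'$. Since $|\rho_1''|\le\varphi(1)<1/4$ and $\rho_1(v_1)>1/2$, we also have
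$$2B_1/\rho_1(v_1)+\Delta_1^2/2\ge c\Delta_1^2.$$

Removing the cap $L$ only increases $s_x(v)$. Without the cap, the log-likelihood ratio of the certified waiting times and features between the parameters $x$ and $v$ is
$$\sum_y\Big[-\alpha_yT_y\big(\rho_y(x_y)-\rho_y(v_y)\big)+k_y\Delta_y(\bar x_y-v_y)-\frac{k_y\Delta_y^2}2\Big].$$
When (1) holds with $V=v$, and since $|\rho_y'|\le1$, this is at most
$$-\sum_yk_y\Big[\frac{\Delta_y^2}2+\frac{B_y}{\rho_y(v_y)}-2\delta|\Delta_y|\Big].$$
Choose $\delta$ small in terms of $r$. A change of measure from $x$ to $v$ then gives
$$s_x(v)\le n^2\exp\Big(-\sum_y\frac{m_y\Delta_y^2}2-cn\big(|\Delta_0|+\Delta_1^2\big)\Big).$$
On the other hand, $\psi\ge\exp(-\sum_ym_y\Delta_y^2/2-\|\Delta\|^2)$. In this case $\Delta_0$ is bounded and $|\Delta_0|+\Delta_1^2$ is bounded below. So (5) gives $h\le\psi$ for large $n$, completing the proof of (6).

**Step 3: Splitting the missing mass.** Choose $r_1>0$ so that the closed $r_1$-neighborhood of $K$ lies in $\operatorname{int}K'$. For parameters in this neighborhood, (4) and Chernoff bounds show that a proposal is made and passes the test except with probability $e^{-cn}$.

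Set $w=e^{-c_2n}$, with $c_2>0$ so small that:

- the factor in (6) is at most $1+w$;
- $\int h(x,v)\,dv\ge1-w$ whenever $\operatorname{dist}(x,K)\le r_1$, which is possible by (5);
- $w\ge e^{-nr_1^2/4}$.

Define
$$\kappa(x,v)=(1-w)\psi(x,v)-(1-2w)h(x,v)\mathbf 1\{x_0\le b\},$$
$$\beta_\omega(v)=(1-2w)\,\mathbb E_\omega\big[h(X,v)\mathbf 1\{X_0>b\}\big].$$
Then
$$q_\omega-(1-2w)s_\omega=\mathbb E_\omega\kappa(X,\cdot)+(wq_\omega-\beta_\omega).\tag{8}$$
By (6), $\kappa\ge0$. Its integral in $v$ is at most $1$ for every $x$, and at most $2w$ when $\operatorname{dist}(x,K)\le r_1$.

**Step 4: A coin for the subtracted term.** Given $v$, we flip a coin of probability $\beta_\omega(v)/(wq_\omega(v))$, for any $\omega\in\Theta$. This probability is zero unless $v\in K'$.

Let $Z$ have independent Gaussian coordinates of precisions $M-m_y$. The substitution $x_y=(m_yv_y+(M-m_y)z_y)/M$ gives
$$\frac{\beta_\omega(v)}{wq_\omega(v)}=\mathbb E_\omega H(Z),\qquad H(z)=\frac{(1-2w)\,h(x,v)\,\mathbf 1\{x_0>b\}}{w\,\psi(x,v)}.$$
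Since $v_0<0$, the function $H$ vanishes unless $z_0>b$. By (7), $H(z)\le e^{Cnz_0^2}$.

Put $P=M-m_0$ and $p(z_0)=2^{-1/2}e^{-P(z_0-\omega_0)^2/4}$. Then
$$\varphi_P(z_0-\omega_0)=2p(z_0)\,\varphi_{P/2}(z_0-\omega_0).$$
Draw $\tilde Z$ like $Z$, but with precision $P/2$ in coordinate $0$. If $H(\tilde Z)=0$, return tails. Otherwise use (2) and the linear factory to flip a coin of probability $2H(\tilde Z)p(\tilde Z_0)$. The overall probability of heads is $\mathbb E_\omega H(Z)$.

Because $\omega_0<0$ and $P\ge n^2/2$, for large $n$ we have both $2Hp\le1/2$ and $\mathbb E_\omega H(\tilde Z)\le1$, uniformly on $\Theta$. So the factory applies, and the coin costs $O(n^2)$ calls to the slow sampler in expectation. In particular, $\beta_\omega\le wq_\omega$.

**Step 5: Implementing Stage III.** Draw a pilot Gaussian of precision $M$ for each label, and let $\mu$ be a nearest point of $K$ to the pilot. Put $\chi(\omega)=e^{-n\|\omega-\mu\|^2/2}$. Keeping $\mu$ fixed, repeatedly choose one of the following trials by a fair coin until there is an output.

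*Trial A.* Draw $X'$ with precision $M+n$ in each coordinate, and solve $X'=(Mx+n\mu)/(M+n)$ for $x$. Output $v$ according to the sub-probability density
$$\frac{1+n/M}{4w}\exp\Big(-\frac{nM}{2(n+M)}\|x-\mu\|^2\Big)\,\kappa(x,v).$$
Its mass is at most one. If $\|x-\mu\|\le r_1$, this follows from $\int\kappa\,dv\le2w$. Otherwise it follows from $w\ge e^{-nr_1^2/4}$. Completing the square shows that the output has sub-density $\chi(\omega)\,\mathbb E_\omega\kappa(X,v)/(4w)$.

*Trial B.* Flip a $\chi(\omega)/4$-coin, using (2) with $P=2n$ for each label and one fair coin. On heads, draw $v\sim q_\omega$ with the slow sampler, and output it unless the coin of Step 4 shows heads. The output has sub-density $\chi(\omega)(wq_\omega-\beta_\omega)/(4w)$.

By (8), one round has output sub-density
$$\frac{\chi(\omega)}{8w}\big(q_\omega-(1-2w)s_\omega\big).\tag{9}$$

**Step 6: Exactness and running time.** Stage III is reached with probability
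$$u(\omega)=\int\big(q_\omega-(1-2w)s_\omega\big)\ge2w.$$
By (9), whatever the value of $\mu$, its output has density $(q_\omega-(1-2w)s_\omega)/u(\omega)$. Stage II contributes $(1-2w)s_\omega$. The released $V$ therefore has density exactly $q_\omega$, for every $\omega\in\Theta$.

Each round succeeds with probability $\chi(\omega)u(\omega)/(8w)$. So the unconditional expected number of rounds is $8w\,\mathbb E[1/\chi(\omega)]$. This is finite on $\Theta$ because $\mu$ lies in the compact set $K$. The pilot and each round cost $O(n^2)$ calls to the slow sampler in expectation. With Lemma 1, this proves (a).

Now let $\omega\in K$. Then $\|\mu-\omega\|$ is at most twice the pilot's error, so
$$\mathbb E[1/\chi(\omega)]\le(1-4n/M)^{-1}\le2.$$
Also $u(\omega)\le2w+e^{-cn}$. Hence Stage III uses $O(n^2e^{-cn})$ arrivals in expectation. Stage I runs past $N^*$ with probability at most $e^{-cn}$, and then by at most $L$ arrivals. Adding the contribution of Stage ∅ and decreasing $c$ gives $\mathbb E_\omega[N-N^*]\le e^{-cn}$.

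By Theorem 1, $N-N^*$ is a nonnegative integer, so Markov's inequality completes (b). ∎
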